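# Secret Coding Matrices Force Stealthy Sensor Attacks to Have Zero Distortion Power in Generic Multi-Output Linear Gaussian Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiplying sensor outputs by a secret matrix adds no coordinates to a packet and costs no control performance. This paper studies what it guarantees against an attacker who is told every past matrix and may rewrite every sensor packet after reading it, but cannot alter actuator commands. The plant is linear and Gaussian, with a steady-state Kalman filter and stabilizing linear feedback. The matrices are drawn from any positive density. They act on a group of at least two sensors whose noise is independent of that of any remaining sensors, and they are redrawn for a fixed number of consecutive steps in each frame of arbitrary fixed length.

Under a rank condition on the loop, we prove that every attack with zero Kullback–Leibler rate has zero distortion power. A goodness-of-fit detector catches any prescribed level of persistent damage with exponentially small error probabilities. The rank condition holds for almost every feedback gain if the state matrix is invertible, the plant is controllable, and the coded sensors observe the state and include two linearly independent measurements. In contrast, scalar codes on one-output plants and rotation codes on two-output plants fail whenever the plant is observable and strictly unstable. The detection constants come from a compactness argument and are not explicit.

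## I. Introduction

An attacker who knows the model of a cyber-physical system can corrupt its state estimate while keeping the filter residues plausible [2], [3]. Miao, Zhu, Pajic and Pappas [1] proposed an inexpensive defense: transmit $\Sigma y_k$ in place of the measurement $y_k$, with $\Sigma$ secret. They gave conditions under which this exposes injections designed for the uncoded system. They treated an attacker who learns $\Sigma$ by a heuristic refresh rule and left structural constraints on $\Sigma$ open. The underlying question is whether such a code can replace message authentication against an arbitrary attacker on the sensor network.

The benchmark for such a guarantee is dynamic watermarking. Building on Mo and Sinopoli [4], Satchidanandan and Kumar [5] showed for several classes of plants that private noise in the control input forces every undetected attack to have zero distortion power; see also [6]. Watermarking needs no shared secret, but it degrades control. Authentication tags consume bits, whether they are sent intermittently [7] or written over low-order digits [8]. Moving-target defenses modify the dynamics [9].

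Several transformations that the receiver can undo have followed [1]. They include multiplicative watermarking [10], [11], linear encryption [12] and removable watermarks [13]. To our knowledge, their guarantees concern particular attack classes, such as linear attacks or attacks built on a mismatched copy of the secret. Recent work shows that static linear integrity checks can be learned and bypassed, and uses fresh keyed permutations to protect classifiers [14]. We know of no zero-distortion theorem for a linear sensor code against arbitrary packet replacement.

The obstacle is that every linear code is malleable. Multiplying a packet by a number multiplies the decoded measurement by the same number, whatever the key. We show that feedback removes this freedom. The paper makes three contributions.

1. Under a rank condition, coding matrices with a positive density force every stealthy sensor attack to have zero distortion power (Theorem 1 and Corollary 1). The attacker is adaptive, computationally unbounded, and given each matrix one step after its first use.
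2. For a controllable plant with invertible state matrix, and for almost every gain, it suffices to code two linearly independent sensors that observe the state and whose noise is independent of the rest (Theorem 2). Fresh matrices are needed on only an arbitrarily small fraction of the samples.
3. On observable, strictly unstable plants, the guarantee fails for every one-output code. With two outputs it fails for the rotation codes of [1], even with a fresh angle at every step (Proposition 1).

The proof first shows that a stealthy attacker must preserve the line spanned by the measurement, and then that it can only shrink the measurement along that line. During a rare large excursion, feedback turns the line in a way that a hidden open-loop error cannot follow. This forces the gain to equal one during such excursions, and a convexity argument transfers the conclusion to ordinary operation. The role of feedback resembles that of a maneuver in bearings-only tracking [15].

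Section II gives the model. Section III presents the limitations and the main theorem, and Section IV proves its key proposition. Section V treats the rank condition, Section VI gives examples, and Section VII concludes.

## II. System and Attack Model

### A. Linear system model

The plant is

$$x_{k+1}=Ax_k+Bu_k+w_k,\qquad y_k=Cx_k+v_k,\tag{1}$$

with $x_k\in\mathbb R^n$, $y_k\in\mathbb R^p$ and $(A,C)$ detectable. The noises $w_k\sim N(0,Q)$ and $v_k\sim N(0,R)$ are white and mutually independent, with $Q,R\succ0$. Let $P$ be the steady-state prediction covariance, and put $S=CPC^T+R$ and $K=PC^TS^{-1}$. The initial state $x_0\sim N(0,P)$ is independent of the noises.

The receiver obtains possibly false measurements $y'_k$ and runs

$$z'_k=y'_k-CF\hat x'_{k-1},\qquad \hat x'_k=F\hat x'_{k-1}+Kz'_k,\qquad u_k=L\hat x'_k,\tag{2}$$

where $F=A+BL$ is Schur stable and $\hat x'_{-1}=0$.

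Let $\hat x_k$ and $z_k$ be the estimate and residue of the Kalman filter driven by the true $y_k$ and the applied $u_k$. Its error and residue do not depend on the inputs, so they equal those of the unattacked loop. In particular, the $z_k$ are i.i.d. $N(0,S)$ under every attack.

The change in estimation error caused by the attack, written $\Delta e_k$ in [1], is therefore $\delta_k=\hat x_k-\hat x'_k$. With $d_k=z_k-z'_k$,

$$\delta_k=A\delta_{k-1}+Kd_k,\qquad y_k-y'_k=CA\delta_{k-1}+d_k=C\delta_k+RS^{-1}d_k.\tag{3}$$

### B. Coding and attack model

Only the first $q$ sensors are coded, and $q=p$ is allowed. Put

$$\Pi=[I_q\;\;0],\qquad \bar y_k=\Pi y_k,\qquad \bar C=\Pi C,\qquad \bar R=\Pi R\Pi^T.$$

A superscript $o$ denotes the other coordinates, which travel uncoded. The noise of the coded group is assumed independent of that of the others, so $\Pi R=\bar R\Pi$.

Time is divided into frames of $N$ steps. The first $b\le N$ steps of a frame form its *burst*. At each step of a burst, an invertible matrix $\Sigma_k\in\mathbb R^{q\times q}$ is drawn independently from a law $\pi$. The last matrix is then kept until the next burst. The coded sensors and the receiver share these matrices.

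An *attack* is any sequence of measurable maps $f_k$, used as follows:

$$Y_k=\Sigma_k\bar y_k,\qquad (Y'_k,y'^{\,o}_k)=f_k\big(\omega,(y_j,\Sigma_j)_{j<k},Y_k,y^o_k\big),\qquad \bar y'_k=\Sigma_k^{-1}Y'_k.\tag{4}$$

Here $\omega$ is independent private randomness. The attacker knows the model and the detector and can compute all past inputs. Outside bursts it knows the matrix in force. Thus (4) includes every method of learning the code from network traffic.

**Definition 1.** Let $\mathbb P^T$ and $\mathbb P_0^T$ be the laws of $(\Sigma_k,y'_k)_{k<T}$ with and without attack. An attack is *stealthy* if $D(\mathbb P^T\|\mathbb P_0^T)=o(T)$. Its *distortion power* is

$$\limsup_{T\to\infty}\frac1T\sum_{k<T}\mathbb E|Kd_k|^2 .$$

The use of the Kullback–Leibler rate follows [3]. Distortion power is modeled on [5]: by (3), $Kd_k$ is the whole disturbance that the attack feeds into the estimator.

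## III. Coding Sensor Outputs Against Arbitrary Packet Replacement

### A. Limitations of scalar and rotation codes

Two sign changes, related to the attack in [16], show that some restrictions are unavoidable. If $L=0$, negating all sensor packets leaves the law of the receiver's data unchanged. If the attacker can also write to the actuators, negating all inputs and outputs does the same for every $L$. We therefore need a condition on the feedback, and we need a protected actuator channel.

The family of matrices matters as well.

**Proposition 1.** *Let $q=p$, let $(A,C)$ be observable, and let $A$ have an eigenvalue $\lambda$ with $|\lambda|>1$. Suppose that $p=1$, or that $p=2$ and every $\Sigma_k$ is a multiple of a rotation. Then there are an attack and a constant $\gamma>0$ such that every sequence of detectors with vanishing false alarm probability satisfies*

$$\liminf\ \mathbb P\big(\text{no alarm and }|\delta_k|\to\infty\big)\ge\gamma .$$

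*Proof.* Identify $\mathbb R^p$ with $\mathbb R$ or $\mathbb C$, so that each $\Sigma_k$ is multiplication by a number. The predictions $\mu_k=y_k-z_k$ and $\mu'_k=y'_k-z'_k$ depend only on the past, so the attacker knows them. It draws $\xi_k\sim N(0,S)$ and multiplies the packet by $(\mu'_k+\xi_k)/\mu_k$, or by $\xi_k$ if $\mu_k=0$. When $\mu_k\ne0$, the receiver decodes

$$y'_k=(\mu'_k+\xi_k)(1+z_k/\mu_k).$$

Let $\mathbb I$ be the ideal law under which $(z'_k)$ is an independent copy of $(z_k)$. The keys are independent of both sequences under $\mathbb P$ and under $\mathbb I$. Given the past and $z_k$, the two conditional laws of $z'_k$ have total variation distance

$$\tau_k\le\min\big\{1,\ O\big(|z_k|(1+|\mu'_k|)/|\mu_k|\big)\big\}.$$

Under $\mathbb I$, the vectors $\delta_k,\mu_k,\mu'_k$ are centered Gaussian, and $\mu'_k$ has bounded covariance. A left eigenvector for $\lambda$ cannot annihilate $K$, since $A-KCA$ is stable. Hence $|A^kK|$ is at least a constant times $|\lambda|^k$. By (3) and observability, for large $k$ each of $\delta_k$ and $\mu_k=\mu'_k+CA\delta_{k-1}$ has a coordinate whose standard deviation is at least a constant times $|\lambda|^k$. Thus

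$$\mathbb E_{\mathbb I}|\delta_k|^{-1/2}+\mathbb E_{\mathbb I}|\mu_k|^{-1/2}=O(|\lambda|^{-k/2}).$$

It follows that $|\delta_k|\to\infty$ almost surely under $\mathbb I$. The bound $\min(1,x)\le x^{1/4}$ and Cauchy–Schwarz also give $\sum_k\mathbb E_{\mathbb I}\tau_k<\infty$.

Choose $k_0$ with $\sum_{k\ge k_0}\mathbb E_{\mathbb I}\tau_k<1/2$. Consider the law that follows $\mathbb I$ before $k_0$ and the attack afterward. Stepwise coupling puts it within distance $1/2$ of $\mathbb I$. It is absolutely continuous with respect to $\mathbb P$, because each step of the attack gives $z'_k$ a positive conditional density. So the measure $\min(\mathbb P,\mathbb I)$ has mass $\gamma>0$. Under $\mathbb I$ the receiver's data have the unattacked law, so the event in the statement has $\mathbb I$-probability tending to one. ∎

### B. A coding scheme with zero undetected distortion

For vectors $g,h$, write $g\wedge h=gh^T-hg^T$. This vanishes exactly when $g$ and $h$ are linearly dependent.

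**Definition 2.** The loop is *$\ell$-feasible* if there is $e\in\mathbb R^q$ such that the vectors $g_j=\bar CF^jK\Pi^Te$ satisfy

$$g_j\wedge\bar CA^j\xi=0\quad(j=1,\dots,\ell)\quad\Longrightarrow\quad\xi=0.\tag{5}$$

In words, no nonzero open-loop response stays parallel to the closed-loop response $(g_j)$. This is a rank condition on a linear map of $\xi$. It implies that $q\ge2$, that $A$ is invertible, and that $(A,\bar C)$ is observable.

The detector checks that the residues look Gaussian, white and independent of the keys. The *record* $\mathcal W_i$ of frame $i$ consists of:

- the estimate $\hat x'_{iN-1}$;
- the residues $z'_k$ for $iN\le k<(i+1)N+b$;
- the $b$ keys in the burst of frame $i+1$.

Let $\nu$ be its stationary law without attack. Under $\nu$, all the listed vectors and matrices are independent. Fix Lipschitz functions $\psi_1,\psi_2,\dots$ with values in $[0,1]$ whose expectations determine weak convergence on the Euclidean space of records.

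**Algorithm 1: Detector with resolution $M$.**

*Input:* the records of $T$ consecutive frames.

*Output:* an alarm if $\big|T^{-1}\sum_i\psi_j(\mathcal W_i)-\int\psi_j\,d\nu\big|>1/M$ for some $j\le M$.

Define the *damage* in frame $i$ by $D_i=N^{-1}\sum_{k=iN}^{(i+1)N-1}\min(1,|\delta_k|)$.

**Theorem 1.** *In the model of Section II, suppose the loop is $\ell$-feasible and $\pi$ has an almost everywhere positive density on $\mathbb R^{q\times q}$. Let $b=n+\ell$ and fix any $N\ge b$. For every $\eta>0$ there are $M$ and $C_0,\kappa>0$ such that, on any $T$ consecutive frames, Algorithm 1 has the following properties.*

1. *Without attack, $\mathbb P_0(\text{alarm})\le C_0\exp(-\kappa T)$.*
2. *Under every attack (4),*
$$\mathbb P\Big(\text{no alarm and }\frac1T\sum_iD_i>\eta\Big)\le C_0\exp(-\kappa T).$$

For example, one may draw $\Sigma_k=I+\varepsilon G_k$, where $G_k$ has independent standard normal entries and $\varepsilon>0$ is arbitrary.

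We reduce the theorem to a statement about one frame. A *frame experiment* runs (2) and (3) at times $-N,\dots,b-1$. The initial values $\hat x'_{-N-1}$, $\delta_{-N-1}$ and $\omega$ have an arbitrary joint law and are known to the attacker. They are independent of the new residues $z_k$ and of the fresh keys $\Sigma_0,\dots,\Sigma_{b-1}$. Before time $0$, the attacker sees $y_k$ and chooses $y'_k$ directly. From time $0$, it acts as in (4). The record and the damage are those of the frame $-N,\dots,-1$.

**Proposition 2.** *Under the hypotheses of Theorem 1, suppose the records of a sequence of frame experiments converge in law to $\nu$. Then $\delta_k\to0$ in probability for $-N\le k\le-1$.*

No bound on the initial errors is assumed. The proof occupies Section IV.

*Proof of Theorem 1.* There is an $M$ such that every frame experiment with

$$\Big|\mathbb E\psi_j(\mathcal W)-\int\psi_j\,d\nu\Big|\le2/M\qquad(j\le M)\tag{6}$$

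has expected damage at most $\eta/2$. Otherwise, counterexamples with $M\to\infty$ would contradict Proposition 2.

Fix an attack, and let $\mathcal H_i=\sigma(\omega,(y_k,\Sigma_k)_{k<iN})$. Given $\mathcal H_i$, frame $i$ and the following burst form a frame experiment, once the keys of frame $i$ itself are included in the attacker's private randomness. A finite mixture of frame experiments is again a frame experiment.

Both $\mathcal W_i$ and $D_i$ are $\mathcal H_{i+2}$-measurable. Apply Azuma's inequality separately to even and odd $i$. Outside an event of exponentially small probability, uniformly over attacks,

$$\Big|\frac1T\sum_i\big(\psi_j(\mathcal W_i)-\mathbb E[\psi_j(\mathcal W_i)\mid\mathcal H_i]\big)\Big|\le\frac1M\quad(j\le M),\qquad \frac1T\sum_i\big(D_i-\mathbb E[D_i\mid\mathcal H_i]\big)\le\frac\eta2 .$$

If there is also no alarm, the uniform mixture of the $T$ realized conditional experiments satisfies (6). Hence $T^{-1}\sum_i\mathbb E[D_i\mid\mathcal H_i]\le\eta/2$, which proves part 2.

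Without attack, stability of $F$ shows that the mean of $T^{-1}\sum_i\psi_j(\mathcal W_i)$ is within $O(1/T)$ of $\int\psi_j\,d\nu$. Stability also shows that, given the keys, this average is an $O(T^{-1/2})$-Lipschitz function of the Gaussian residues. Its conditional mean is an average of independent bounded functions of distinct bursts. Gaussian concentration and Hoeffding's inequality prove part 1. ∎

**Corollary 1.** *Under the hypotheses of Theorem 1, every stealthy attack has zero distortion power and satisfies $T^{-1}\sum_{k<T}\mathbb E\min(1,|\delta_k|)\to0$. If $A$ is also Schur stable, then $\delta_k$ and the deviation of $x_k$ from its unattacked trajectory both have zero average mean square.*

*Proof.* An event $H$ determined by the first $T$ steps of the receiver's data satisfies

$$\mathbb P(H)\log\frac1{\mathbb P_0(H)}\le D(\mathbb P^T\|\mathbb P_0^T)+\log2 .$$

By part 1 of Theorem 1, the alarm probability of a stealthy attack tends to zero. Part 2, with $\eta$ arbitrary, gives the assertion about $\min(1,|\delta_k|)$. Hence $Kd_k=\delta_k-A\delta_{k-1}$ tends to zero in probability when $k$ is uniform on $\{0,\dots,T-1\}$.

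Put $\chi_a(z)=\frac14z^TS^{-1}z\,\mathbf 1\{|z|>a\}$. The variational formula for relative entropy gives

$$\frac1T\sum_{k<T}\mathbb E\chi_a(z'_k)\le o(1)+\log\mathbb E\exp\chi_a(z_0).$$

The last term tends to zero as $a\to\infty$. This uniform integrability, with that of $|z_k|^2$, gives zero distortion power. If $A$ is stable, $\delta$ is a stable linear filter of $Kd$. The state deviation is a stable filter of $\delta$, with state matrix $F$ and input matrix $-BL$. ∎

## IV. Analysis of One Coding Burst

This section proves Proposition 2. Write $\phi_\sigma$ for the density of a vector or matrix with independent $N(0,\sigma^2)$ entries.

### A. Normalizations

Change coordinates within the coded group so that $\Pi S^{-1}\Pi^T=I$. This preserves all hypotheses. Define

$$\zeta_k=\Pi S^{-1}z_k,\quad \zeta'_k=\Pi S^{-1}z'_k,\qquad \mu_k=\bar y_k-\zeta_k,\quad \mu'_k=\bar y'_k-\zeta'_k .$$

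Then $\zeta_k$ is standard normal and independent of $z^o_k$, and $\Pi z_k-\zeta_k$ is a linear function of $z^o_k$. Thus $\mu_k$ depends only on the past and $z^o_k$. Similarly, $\mu'_k$ depends only on the past and $y'^{\,o}_k$. By (3),

$$\bar y_k-\bar y'_k=\bar C\delta_k+\bar R(\zeta_k-\zeta'_k),\tag{7}$$

$$\bar y_{k+j}-\bar y'_{k+j}=\bar CA^j\delta_k+\epsilon_j\qquad(j\ge1),\tag{8}$$

where $\epsilon_j$ is a fixed linear function of $d_{k+1},\dots,d_{k+j}$.

Let $\tilde P\succ0$ be the covariance of the state prediction error given $z^o_k$. Independence of the two sensor noises gives

$$I=\operatorname{Cov}(\Pi z_k\mid z_k^o)=\bar R+\bar C\tilde P\bar C^T.\tag{9}$$

Condition (5) is open in $e$ and invariant under scaling. We may therefore take $|e|=1$ and $\bar C^Te\ne0$, so that

$$r:=e^T\bar Re<1 .$$

We may also assume that the keys have density $\phi_1$. To see this, reweight each experiment by $\prod_{k=0}^{b-1}\phi_1(\Sigma_k)/\pi(\Sigma_k)$. The result is a frame experiment with Gaussian keys. The weight can be approximated in $L^1(\pi^{\otimes b})$ by bounded continuous functions, and the key marginal is the same in every experiment. Hence the reweighted records converge to the corresponding unattacked law. The reciprocal weight has a fixed integrable law in the new experiments, so convergence in probability transfers back.

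We use two facts about weak limits. First, independence is preserved. Second, suppose $(X_i,Z_i)\Rightarrow(X,Z)$ and the law of $Z_i$ given $X_i$ is $\mathcal K(X_i)$, for a fixed kernel $\mathcal K$ that is almost surely weakly continuous at $X$. Then the law of $Z$ given $X$ is $\mathcal K(X)$. This follows by passing to the limit in $\mathbb E[f(X_i)g(Z_i)]=\mathbb E[f(X_i)\,\mathcal Kg(X_i)]$ for bounded continuous $f,g$.

It suffices throughout to argue along subsequences.

### B. The direction of the measurement is authenticated

**Lemma 1.** *For $0\le k<b$, put $\theta_k=\bar y_k/|\bar y_k|$. Then $\theta_k\wedge\bar y'_k\to0$ in probability.*

*Proof.* Drop the index $k$ and put $U=\Sigma\theta$. The key is independent of the past and of $y$, and $Y'$ is a function of these and $U$. Given $(\theta,U,Y')$, the key therefore has the law of

$$U\theta^T+G(I-\theta\theta^T),$$

where $G$ is an independent standard Gaussian matrix. This kernel is continuous.

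The triples $(\theta,\Sigma,\bar y')$ are tight. In any weak limit, $Y'=\Sigma\bar y'$ is conditionally independent of $\Sigma$ given $(\theta,U)$. Also, $\Sigma$ is independent of $\theta$ and, separately, of the nondegenerate Gaussian vector $\bar y'$. Let $\angle$ denote the angle between lines, and put $\alpha(\theta,U)=\mathbb E[\angle(U,Y')\mid\theta,U]$. Then

$$\mathbb E[\angle(\Sigma\theta,\Sigma\bar y')\mid\theta,\Sigma]=\alpha(\theta,\Sigma\theta).$$

By Fubini's theorem, some unit vector $v$ satisfies $v^T\theta\ne0$ almost surely. For $\tau>0$, let $V_\tau=vv^T+\tau(I-vv^T)$. Reweight by a function of $\Sigma$ so that $\Sigma$ has the law of $GV_\tau$. This preserves the last display, both independence statements, and the laws of $\theta$ and $\bar y'$. The triangle inequality through the line of $\Sigma v$ gives

$$\mathbb E\int\alpha(\theta,U)\,\phi_{|V_\tau\theta|}(U)\,dU\ \le\ \mathbb E\angle(GV_\tau\theta,Gv)+\mathbb E\angle(Gv,GV_\tau\bar y').$$

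The right side tends to zero as $\tau\to0$. On the left, the density converges to the positive density $\phi_{|v^T\theta|}$. Fatou's lemma gives $\alpha=0$ almost everywhere. Since $\Sigma$ is invertible, $\theta\wedge\bar y'=0$ in every weak limit. ∎

**Lemma 2.** *The errors $\delta_k$ are tight along the sequence of experiments.*

*Proof.* Let $\sigma(h_1,\dots,h_\ell)$ be the minimum of $(\sum_j|h_j\wedge\bar CA^j\xi|^2)^{1/2}$ over unit vectors $\xi$. It is continuous and vanishes exactly where a Gram determinant does. That determinant is a polynomial in $h$, and it is nonzero at $h=g$ by (5). The limit law of $(\bar y'_1,\dots,\bar y'_\ell)$ has a density, so $1/\sigma(\bar y'_1,\dots,\bar y'_\ell)$ is tight.

Wedge (8), at $k=0$, with $\bar y'_j$. The vectors $\bar y'_j$ and $\epsilon_j$ are tight, so Lemma 1 and (8) yield

$$\sigma(\bar y'_1,\dots,\bar y'_\ell)\,|\delta_0|\le\sum_{j=1}^\ell\big(|\bar y_j|\,|\bar y'_j\wedge\theta_j|+|\bar y'_j\wedge\epsilon_j|\big)\le o_P(1)|\delta_0|+O_P(1).$$

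Thus $\delta_0$ is tight. The other $\delta_k$ are tight by (3) and invertibility of $A$. ∎

Now pass to a joint weak limit $\mathbb P$ of all the variables $\hat x'_k,\delta_k,z_k,z'_k,\Sigma_k$. It has these properties:

- Equations (2), (3), (7) and (8) hold, and the record has law $\nu$.
- Each $z_k\sim N(0,S)$ is independent of all variables with earlier time index.
- For $0\le k<b$, the variables $\zeta_k,\Sigma_k,\mu_k$ are independent.
- For $0\le k<b$, we have $\bar y'_k=c_k\bar y_k$ for a nonzero random scalar $c_k$.

It remains to show that $\delta_k=0$ almost surely for $k<0$.

### C. The attacker can only shrink the measurement

The gain $c_k$ may depend on the current packet. A change of measure removes this dependence. Put $m_k=c_k\mu_k-\mu'_k$, so that

$$\zeta'_k=c_k\zeta_k+m_k.\tag{10}$$

**Lemma 3.** *Fix $0\le k<b$ and define*

$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\phi_{1/|\bar y'_k|}(\Sigma_k)}{\phi_1(\Sigma_k)} .$$

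*Then $\mathbb Q$ is a probability measure equivalent to $\mathbb P$, and it gives $(\hat x'_j,z'_j)_j$ the same joint law. Under $\mathbb Q$, the vector $\zeta_k$ is standard normal and independent of $(c_k,m_k)$. Moreover, $|c_k|\le1$ almost surely.*

*Proof.* Under $\mathbb P$, the key $\Sigma_k$ is independent of all the $\hat x'_j$ and $z'_j$, which determine $\bar y'_k$. Integrating over the key proves the first assertion.

Drop the index $k$. In each original experiment, $(\zeta,\Sigma)$ is independent of the past and of $z^o$. The tuple $(\mu,\mu',Y,Y')$ is a function of the past, $z^o$ and $Y$. Given this tuple, $\zeta$ therefore has density proportional to

$$\phi_1(\zeta)\,\phi_{|\mu+\zeta|}(Y),$$

and, given $\zeta$ as well, $\Sigma$ is a standard Gaussian matrix conditioned on $\Sigma(\mu+\zeta)=Y$. This kernel depends only on $(\mu,Y)$. It is weakly continuous where $Y\ne0$, by dominated convergence and the bound $\sup_\sigma\phi_\sigma(Y)=O(|Y|^{-q})$. Hence it is also the conditional law in the limit.

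In the limit, $(c,m)$ is a function of the same tuple. Its law given $(\mu,\zeta,\Sigma)$ is therefore a kernel $\Gamma(\cdot\mid\mu,Y)$. For nonnegative measurable $f,g$, with $\bar y=\mu+\zeta$,

$$\mathbb E_{\mathbb Q}[f(c,m)g(\zeta)]=\mathbb E\int g(\zeta)\phi_1(\zeta)\left[\iint f(c,m)\,\phi_{1/|c\bar y|}(\Sigma)\,\Gamma(dc,dm\mid\mu,\Sigma\bar y)\,d\Sigma\right]d\zeta .$$

Integrate out the restriction of $\Sigma$ to $\bar y^\perp$, which does not affect $\Sigma\bar y$. Then substitute $Y=\Sigma\bar y$. The bracket becomes

$$\iint f(c,m)\,\phi_{1/|c|}(Y)\,\Gamma(dc,dm\mid\mu,Y)\,dY,$$

which does not depend on $\zeta$. This proves the second assertion.

For real $t$, put

$$\Lambda_t=\exp\big(t\,e^Tm-(1-c^2)t^2/2\big).$$

Since $\zeta'$ is standard normal under $\mathbb Q$, equation (10) gives

$$\mathbb E_{\mathbb Q}\Lambda_t=\mathbb E_{\mathbb Q}\exp(t\,e^T\zeta'-t^2/2)=1.\tag{11}$$

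On $\{|c|>1\}$ we have $\Lambda_t\to\infty$ as $t\to\infty$. By Fatou's lemma this event is null. ∎

### D. Feedback authenticates the magnitude

**Lemma 4.** *For $0\le k<n$, we have $c_k=1$ and $\bar C\delta_k=0$ almost surely.*

*Proof.* The times $k,\dots,k+\ell$ lie in the burst, because $b=n+\ell$. We write the proof for $k=0$, since the other cases only shift indices. Put $s_j=1/c_j$. Lemma 3 gives $|s_j|\ge1$.

*Step 1: a large excursion.* Take $\mathbb Q$ and $\Lambda_t$ from Lemma 3 at time $0$, and define

$$\frac{d\mathbb Q_t}{d\mathbb Q}=\exp(t\,e^T\zeta'_0-t^2/2).$$

Under $\mathbb Q_t$, each of the vectors

$$\hat x'_{-1},\qquad z'_0-t\Pi^Te,\qquad z'_j,\ z_j\ \ (1\le j\le\ell),\qquad \zeta_0-c_0te$$

is centered Gaussian, with a law that does not depend on $t$. For the receiver's variables, this is the usual shift of a Gaussian mean. For $z_j$, it holds because $d\mathbb Q_t/d\mathbb P$ involves only earlier variables. For the last vector, it follows from (10) and the independence in Lemma 3.

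Stack these vectors into $Z$. We use only their marginal laws. For a small $\beta>0$ and $t\to+\infty$, let $\mathcal G=\{|Z|\le\beta t\}$. Call a quantity *negligible* if, for fixed $\beta$, it decays faster than every power of $t$. Writing $\mathbb E_t$ for expectation under $\mathbb Q_t$, both

$$\mathbb Q_t(\mathcal G^c)\qquad\text{and}\qquad\mathbb E_t[Z\mathbf 1_{\mathcal G}]=-\mathbb E_t[Z\mathbf 1_{\mathcal G^c}]$$

are negligible. Constants in $O(\cdot)$ below depend on neither $\beta$ nor $t$.

By (2), $\bar y'_0=te+O(|Z|)$ and $\bar y'_j=tg_j+O(|Z|)$ for $1\le j\le\ell$. Equation (8) reads

$$(s_j-1)\bar y'_j=\bar CA^j\delta_0+\epsilon_j\qquad(1\le j\le\ell).\tag{12}$$

The difference $\zeta_0-\zeta'_0$ equals $(c_0-1)te$ plus a linear function of $Z$, and $c_0-1=-c_0(s_0-1)$. Multiplying (7) by $e^T$ thus gives

$$(s_0-1)\big(e^T\bar y'_0+rc_0t\big)=e^T\bar C\delta_0+\epsilon_0.\tag{13}$$

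Each of $\epsilon_0,\dots,\epsilon_\ell$ is a fixed linear function of $Z$.

*Step 2: the deviations have one sign.* Let $J=\{1\le j\le\ell:g_j\ne0\}$, and work on $\mathcal G$ with $\beta$ small. By continuity,

$$\sigma(\bar y'_1/t,\dots,\bar y'_\ell/t)\ge\sigma(g)/2>0 .$$

Wedging (12) with $\bar y'_j/t$ gives $|\delta_0|=O(\beta t)$. Then (12) gives $s_j-1=O(\beta)$ for $j\in J$. Since $|c_0|\le1$ and $r<1$,

$$e^T\bar y'_0+rc_0t\ge(1-r)t/2,\tag{14}$$

so (13) gives $s_0-1=O(\beta)$ too. Together with $|s_j|\ge1$, this shows that

$$s_j\ge1\quad\text{on }\mathcal G,\qquad j\in J\cup\{0\}.$$

*Step 3: their means are negligible.* Put $\delta^*=\mathbb E_t[\delta_0\mathbf 1_{\mathcal G}]$ and $a_j=\mathbb E_t[(s_j-1)\mathbf 1_{\mathcal G}]$ for $j\in J\cup\{0\}$. Because $s_j-1\ge0$ on $\mathcal G$, averaging (12) yields

$$\bar CA^j\delta^*=ta_j\big(g_j+O(\beta)\big)+\text{negligible}\qquad(j\in J).$$

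For small $\beta$, it follows first that $ta_j\le O(|\delta^*|)+\text{negligible}$, and then that

$$|g_j\wedge\bar CA^j\delta^*|\le O(\beta)|\delta^*|+\text{negligible}.$$

The last bound is trivial for $j\notin J$. Hence

$$\sigma(g)\,|\delta^*|\le O(\beta)|\delta^*|+\text{negligible}.$$

Fix $\beta$ small enough to absorb the first term on the right. Then $\delta^*$ is negligible. Averaging (13) and using (14) shows that $a_0$ is negligible. Since $0\le1-c_0\le s_0-1$ on $\mathcal G$,

$$\mathbb Q_t(1-c_0>t^{-2})\le\mathbb Q_t(\mathcal G^c)+t^2a_0\to0.\tag{15}$$

*Step 4: return to ordinary operation.* Every event $H$ determined by $c_0$ satisfies $\mathbb Q_t(H)=\mathbb E_{\mathbb Q}[\Lambda_t\mathbf 1_H]$. On $H_t=\{0<1-c_0\le t^{-2}\}$,

$$\Lambda_t^2=\Lambda_{2t}\exp\big((1-c_0^2)t^2\big)\le\exp(2)\,\Lambda_{2t}.$$

The sets $H_t$ decrease to the empty set. Cauchy–Schwarz and (11) therefore give

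$$\mathbb Q_t(H_t)^2\le\exp(2)\,\mathbb Q(H_t)\to0 .$$

With (15), this proves $\mathbb Q_t(c_0=1)\to1$. On the other hand, the function

$$t\longmapsto\mathbb Q_t(c_0=1)=\mathbb E_{\mathbb Q}\big[\mathbf 1\{c_0=1\}\exp(t\,e^Tm_0)\big]$$

is convex and bounded on all of $\mathbb R$, so it is constant. Its value at $t=0$ is therefore one, and $c_0=1$ almost surely.

Now (10) reads $\zeta'_0=\zeta_0+m_0$. Under $\mathbb Q$, the two terms on the right are independent, and both $\zeta_0$ and $\zeta'_0$ are standard normal. Characteristic functions give $m_0=0$. Equation (7) then gives $\bar C\delta_0=0$. ∎

### E. Uncoded sensors and earlier samples

The last step is related to the securable-subspace argument of [17].

*Proof of Proposition 2.* In the limit law, suppose $H\delta_k=0$ almost surely for a fixed matrix $H$. By (3),

$$HKz'_k=HKz_k+HA\delta_{k-1}.$$

The terms on the right are independent, and $HKz'_k$ has the same Gaussian law as $HKz_k$. Characteristic functions give $HA\delta_{k-1}=0$.

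Applying this implication repeatedly to Lemma 4 yields $\bar CA^k\delta_0=0$ for $0\le k<n$. Observability gives $\delta_0=0$. The same implication and invertibility of $A$ give $\delta_{-1}=\dots=\delta_{-N}=0$. These errors thus vanish in every subsequential limit, so they converge to zero in probability. ∎

## V. Existence of Feasible Feedback Gains

**Theorem 2.** *In the model of Section II, suppose $A$ is invertible, $(A,B)$ is controllable, $(A,\bar C)$ is observable, and $\operatorname{rank}\bar C\ge2$. Then (5) holds with $\ell=n^2$ for every $L$ outside the zero set of a nonzero polynomial. In particular, almost every stabilizing gain gives an $n^2$-feasible loop.*

*Proof.* In the coordinates of Section IV-A, the identity $I-CK=RS^{-1}$ and (9) give $\bar CK\Pi^T=I-\bar R\ne0$. Fix $e$ with $f=K\Pi^Te\ne0$. The Gram determinant of the map in (5) is a polynomial in $L$. It suffices to find one $L$, not necessarily stabilizing, at which it is nonzero.

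First, $f$ is a cyclic vector of $F$ for some $L$, by Heymann's construction [18]. Start from $f_1=f$. While $i<n$, choose $f_{i+1}=Af_i+Bu_i$ outside the span of $f_1,\dots,f_i$. If this were impossible, that span would be $A$-invariant and contain the range of $B$, contradicting controllability. Now set $Lf_i=u_i$. Cyclicity is the nonvanishing of a polynomial in $L$, so it holds on a dense set of gains.

Next, pole placement gives a nonempty open set of gains with two properties. The matrix $F$ has distinct nonzero eigenvalues $\vartheta_1,\dots,\vartheta_n$. The products $\lambda\vartheta_i$ are all distinct as $i$ varies and $\lambda$ ranges over the distinct eigenvalues of $A$. Choose $L$ in this set with $f$ cyclic. Then $f=\sum_ih_i$, where $Fh_i=\vartheta_ih_i$ and the $h_i$ form a basis of $\mathbb C^n$.

Suppose $g_j\wedge\bar CA^j\xi=0$ for $1\le j\le n^2$. By the Cayley–Hamilton theorem for $F\otimes A$, this holds for all $j\ge1$. Write $\bar CA^j\xi=\sum_\lambda\lambda^jp_\lambda(j)$ with vector polynomials $p_\lambda$. Then

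$$\sum_{i,\lambda}(\lambda\vartheta_i)^j\;\bar Ch_i\wedge p_\lambda(j)=0\qquad(j\ge1).$$

Exponential polynomials with distinct nonzero bases are linearly independent, so every $\bar Ch_i\wedge p_\lambda$ vanishes identically. The vectors $\bar Ch_i$ span a space of dimension at least two, so each $p_\lambda$ is zero. Observability and invertibility of $A$ give $\xi=0$. ∎

**Remark 1.** Under these hypotheses, Theorems 1 and 2 address the two design questions left by [1]. The code may be the identity except for one $2\times2$ block. The frame length need not be tied to a learning time, since $n+n^2$ consecutive fresh matrices per frame suffice for any frame length. The constants $M,C_0,\kappa$ do depend on $N$.

## VI. Illustrative Examples

### A. The plant of [1]

Suppose $q=p=n$ and $C$ is invertible, so that $K$ is invertible too. If $A$ and $F$ are invertible and $F$ is not a scalar multiple of $A$, the loop is $2$-feasible. To see this, choose $h$ with $Ah\wedge Fh\ne0$, and choose $e$ with $FKe=h$. The first equation in (5) gives $A\xi=ah$ for a scalar $a$. The second gives $a\,(Fh\wedge Ah)=0$, so $\xi=0$.

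The example in [1] has

$$A=\begin{bmatrix}0.8&0\\0.5&1\end{bmatrix},\qquad B=\begin{bmatrix}1\\0.5\end{bmatrix},\qquad C=\begin{bmatrix}2&0.5\\0&1\end{bmatrix}.$$

Every stabilizing gain has $\operatorname{rank}BL=1$, so $F$ is not a multiple of $A$. For a linear-quadratic regulator with positive definite weights, input weight $R_u$ and Riccati solution $X$, the matrix $F=(I+BR_u^{-1}B^TX)^{-1}A$ is invertible. Theorem 1 therefore applies to every such optimal controller, with no perturbation of the gain and with four fresh matrices per frame.

### B. Rotations and perturbed rotations

Replace the lower right entry of $A$ by $1.1$. With two outputs, Algorithm 1 of [1] produces a rotation. Proposition 1 gives an attack that defeats this code with positive probability, however often the angle is redrawn.

Now add $\varepsilon G_k$ to each freshly drawn rotation, for any $\varepsilon>0$. The key has a positive density, and the feasibility argument above is unchanged. By Corollary 1, every stealthy attack on the optimally controlled loop has zero distortion power.

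## VII. Conclusion

In an $\ell$-feasible linear Gaussian loop with protected actuators, secret matrices with a positive density force stealthy sensor attacks to have zero distortion power, at no cost in nominal control performance. The attacker may replace all sensor packets and may be told all past keys.

The result is qualitative. It assumes real-valued keys and exact arithmetic, and its proof uses rare keys and rare excursions, so the detection time it provides may be very long. When $A$ is not Schur stable, it controls $\min(1,|\delta_k|)$ rather than $|\delta_k|^2$. Explicit rates, keys of bounded support, and a full classification of the loops that violate (5) remain open.
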